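# SHARP LENGTH BOUNDS FOR ARCS IN APPROXIMATE EFFICIENT SETS OF VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an arc of $\varepsilon$-efficient solutions must be, in the worst case, to join two such solutions of a vector optimization problem in normed spaces. The objective is cone-continuous with oscillation at most $M$, the segments or arcs in its convexity assumption have length at most $D$, and $0<\varepsilon<M/2$. Up to an additive term $2D$, the answer is $D\sqrt{4M/(27\varepsilon)}$ for cone-convex objectives, $D\sqrt{M/(2\varepsilon)}$ for naturally quasiarcwise connected cone-convex objectives, and $DM/\varepsilon$ for objectives with arcwise connected level sets. The upper bounds do not depend on the dimensions or on the cone. The matching examples have two objectives and at most four variables. Finally, for a fixed naturally quasiconvex problem on a compact convex set, the length is $o(\varepsilon^{-1/2})$, and no better rate holds even for linear objectives in three variables.

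**Keywords.** Approximate efficient sets; Arcwise connectedness; Intrinsic diameter; Natural quasiconvexity; Scalarization.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 52A41.

## 1. Introduction

Connectedness of a solution set is studied because a decision maker may wish to pass from one solution to another without giving up optimality on the way. Such a passage has a cost, and its simplest measure is the distance travelled in the decision space. A connectedness theorem gives no bound for this distance.

We first review the related results. Connectedness under convexity or quasiconvexity is classical [1, 2, 3]. Arcwise connectedness is treated in [4, 5] for efficient points and in [6] for set optimization, and approximate solutions are considered in [7]. Anh, Anh, Duoc, Khanh and Thu [8] allowed nonconvex feasible sets. Their Theorem 4.2 states that the $\varepsilon$-efficient set is connected if the feasible set is compact and arcwise connected and the objective is cone-continuous and naturally quasiarcwise connected cone-convex. All these results are qualitative.

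Two kinds of quantitative results are close to our question. For exact solutions, lengths can be infinite: see Zamfirescu [9] for shadow boundaries of convex bodies, and Bolte and Pauwels [10] for Tikhonov paths. For approximate solutions, Giesen, Müller, Laue and Swiercy [11] proved that $O(\varepsilon^{-1/2})$ points approximate the solution path of a concavely parameterized problem, and that this order is optimal. Related estimates appear in [12] for the Lasso and in [13] for the approximation of convex functions. The exponent $1/2$ in our upper bounds has the same origin. However, a lower bound on the number of points gives no lower bound on length. As we shall see, counting points also gives the wrong constant for convex problems.

The aim of this paper is to find the limit of any quantitative strengthening of [8, Theorem 4.2]. Let $M$ bound the oscillation of the objective, and let $D$ bound the lengths of the segments or arcs in the convexity assumption. For cone-continuous objectives and $0<\varepsilon<M/2$, we prove that the worst-case length lies between the value below and that value plus $2D$.

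| Objective | Length | Matching examples (two objectives) |
|---|---|---|
| cone-convex | $D\sqrt{4M/(27\varepsilon)}$ | linear programs in $\mathbb R^4$, maximum norm |
| naturally quasiarcwise connected cone-convex | $D\sqrt{M/(2\varepsilon)}$ | naturally quasiconvex, Euclidean plane |
| arcwise connected level sets | $DM/\varepsilon$ | quasiconvex, Euclidean plane |

Thus, as $\varepsilon\to0$, replacing convexity by the hypothesis of [8] costs exactly a factor $\sqrt{27/8}$, while a further weakening to level sets changes the exponent. To our knowledge, the three lower bounds and the sharp constants are new. Section 3 develops the scalarization tools, Section 4 proves these bounds, and Section 5 treats a fixed problem as $\varepsilon\to0$.

## 2. Preliminaries

Let $\mathbb X$ and $\mathbb Y\ne\{0\}$ be real normed spaces, let $C\subset\mathbb Y$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$. Given a nonempty set $X\subset\mathbb X$ and $f:X\to\mathbb Y$, we consider

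$$\text{(VOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in X.$$

As in [8], an *arc* is a continuous mapping of a compact interval.

**Definition 2.1.** The *intrinsic diameter* $\operatorname{idiam}S$ of $S\subset\mathbb X$ is the supremum, over $x_0,x_1\in S$, of the infimum of the lengths of arcs in $S$ from $x_0$ to $x_1$. Here $\inf\emptyset=+\infty$.

**Definition 2.2.** An arc in $X$ from $x_0$ to $x_1$ is *admissible* if, for each of its points $x$, there is $s\in[0,1]$ with
$$f(x)\le(1-s)f(x_0)+sf(x_1).$$
The mapping $f$ is called

(a) [2] *$C$-convex* if $X$ is convex and $f((1-s)x_0+sx_1)\le(1-s)f(x_0)+sf(x_1)$ for all $x_0,x_1\in X$ and $s\in[0,1]$;

(b) [14] *naturally $C$-quasiconvex* if $X$ is convex and all its segments are admissible;

(c) [8, 15] *naturally quasiarcwise connected $C$-convex* if any two points of $X$ are joined by an admissible arc.

Clearly (a) implies (b), and (b) implies (c).

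The Gerstewitz function $\varphi(y)=\inf\{c\in\mathbb R:y\le ce\}$ is finite, continuous and nondecreasing. It satisfies $\varphi(y+ce)=\varphi(y)+c$, and $\varphi(y)\le c$ if and only if $y\le ce$; see [16, Theorem 2.3.1].

**Standing assumptions.** The mapping $f$ is $C$-continuous on $X$ [2]. In our setting this means that, for every $x\in X$ and $\eta>0$,
$$f(x)-\eta e\le f(x')\le f(x)+\eta e\quad\text{for all }x'\in X\text{ near }x.\tag{2.1}$$
Moreover, $M>0$ bounds the scalar function $\xi$ of [8]:
$$\xi(z,x):=\varphi(f(z)-f(x))\le M\quad\text{for all }x,z\in X.\tag{2.2}$$
We then say that $f$ has *oscillation at most $M$*. If $X$ is compact, such an $M$ exists by (2.1). For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, condition (2.2) says that each objective varies by at most $M$.

**Definition 2.3.** [8] For $\varepsilon\ge0$, the $\varepsilon$-efficient and $\varepsilon$-weakly efficient sets are
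$$\operatorname{Eff}(\varepsilon)=\{x\in X:(f(X)-f(x)+\varepsilon e)\cap(-C\setminus\{0\})=\emptyset\},$$
$$\operatorname{WEff}(\varepsilon)=\{x\in X:(f(X)-f(x)+\varepsilon e)\cap(-\operatorname{int}C)=\emptyset\}.$$

We have $\operatorname{Eff}(0)\subset\operatorname{Eff}(\varepsilon)\subset\operatorname{WEff}(\varepsilon)$. The symbol $\operatorname{Sol}(\varepsilon)$ stands for either of the two sets, and every statement about it holds for both choices.

Call $\psi:\mathbb Y\to\mathbb R$ a *scalarization* if it is nondecreasing and $\psi(y+ce)=\psi(y)+c$ for all $y$ and $c$. Its *gap* is
$$\Delta_\psi(x)=\psi(f(x))-\inf_{z\in X}\psi(f(z))\in[0,M].$$
Examples are the functions $\varphi(\cdot-a)$, $a\in\mathbb Y$, and the elements of the convex set
$$\mathscr B=\{\lambda\in\mathbb Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$

**Lemma 2.1.** *Let $x,z\in X$ and $\varepsilon\ge0$.*

(a) *If $x\in\operatorname{Sol}(\varepsilon)$ and $f(z)\le f(x)$, then $z\in\operatorname{Sol}(\varepsilon)$.*

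(b) *If $\Delta_\psi(x)<\varepsilon$ for some scalarization $\psi$, then $x\in\operatorname{Eff}(\varepsilon)$.*

(c) *If $x\in\operatorname{WEff}(\varepsilon)$ and $f(z)+ce\le f(x)$, then $c\le\varepsilon$.*

*Proof.* Both $C\setminus\{0\}$ and $\operatorname{int}C$ are stable under adding elements of $C$, which gives (a). If $x\notin\operatorname{Eff}(\varepsilon)$, then $f(z')+\varepsilon e\le f(x)$ for some $z'\in X$, so $\Delta_\psi(x)\ge\varepsilon$. This is (b). In (c), the inequality $c>\varepsilon$ would give $f(z)-f(x)+\varepsilon e\in-(c-\varepsilon)e-C\subset-\operatorname{int}C$. □

For segments, part (a) of the next lemma goes back to Tanaka [14].

**Lemma 2.2.** *Let $f$ be naturally quasiarcwise connected $C$-convex, and let $\varepsilon>0$.*

(a) *The set $f(X)+C$ is convex.*

(b) *For every $x\in\operatorname{WEff}(\varepsilon)$, there is $\lambda\in\mathscr B$ with $\Delta_\lambda(x)\le\varepsilon$.*

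(c) *If $\lambda\in\mathscr B$, $x\in\operatorname{Sol}(\varepsilon)$, $\Delta_\lambda(x)\le\varepsilon$ and $\Delta_\lambda(z)<\varepsilon$, then every admissible arc between $x$ and $z$ lies in $\operatorname{Sol}(\varepsilon)$.*

*Proof.* (a) Let $\gamma:[0,1]\to X$ be admissible from $x_0$ to $x_1$, put $y_s=(1-s)f(x_0)+sf(x_1)$, and fix $s_0\in[0,1]$. By (2.1), the set
$$\{(t,s)\in[0,1]^2:\varphi(f(\gamma(t))-y_s)\le0\}$$
is compact. Its parts $s\le s_0$ and $s\ge s_0$ project onto two closed sets of values of $t$. These sets cover $[0,1]$ and contain $0$ and $1$, respectively, so they have a common point $t$. Then $f(\gamma(t))\le y_{s'}$ and $f(\gamma(t))\le y_{s''}$ with $s'\le s_0\le s''$. Hence $f(\gamma(t))\le y_{s_0}$, which proves (a).

(b) The open convex set $f(x)-\varepsilon e-\operatorname{int}C$ is disjoint from $f(X)+C$. By separation, there is $\lambda\in\mathbb Y^*\setminus\{0\}$, nonnegative on $C$, with $\lambda(f(x)-\varepsilon e)\le\inf_X\lambda\circ f$. Since $e\in\operatorname{int}C$, we have $\lambda(e)>0$, and we normalize.

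(c) Let $x'$ be a point of the arc, with $f(x')\le(1-s)f(x)+sf(z)$. If $s=0$, apply Lemma 2.1(a). If $s>0$, then $\Delta_\lambda(x')<\varepsilon$, and Lemma 2.1(b) applies. □

## 3. A Parametrization of the Scalarized Problems

In this section, $f$ is naturally quasiarcwise connected $C$-convex. We fix $\lambda_0,\lambda_1\in\mathscr B$, put $\lambda_r=(1-r)\lambda_0+r\lambda_1$, and choose $\kappa>0$ with
$$\sup_X(\lambda_0-\lambda_1)\circ f-\inf_X(\lambda_0-\lambda_1)\circ f\le\kappa.\tag{3.1}$$
By (2.2), $\kappa=2M$ is always allowed. We apply Minty's parametrization [17] to the subdifferential of the optimal value function.

**Lemma 3.1.** *There are a nondecreasing $1$-Lipschitz function $t:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$, and a continuous function $G:\mathbb R\times[0,1]\to\mathbb R$ with the following properties.*

(a) *For all $u\in\mathbb R$ and $\eta>0$, there is $x\in X$ such that $\Delta_{\lambda_r}(x)\le G(u,r)+\eta$ for all $r\in[0,1]$.*

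(b) *For all $u,v\in\mathbb R$,*
$$G(u,t(v))=\kappa\int_v^u\big(t(b)-t(v)\big)\big(1-t'(b)\big)\,db.$$

*Proof.* Put $g=\lambda_0\circ f$, and let $\tau$ be $(\lambda_0-\lambda_1)\circ f$ minus its infimum, so that $0\le\tau\le\kappa$. The function
$$H(r)=\sup_{x\in X}\big(r\tau(x)-g(x)\big),\qquad r\in[0,1],$$
is convex, nondecreasing and $\kappa$-Lipschitz, and $\Delta_{\lambda_r}(x)=g(x)-r\tau(x)+H(r)$.

Let $t(u)$ be the unique minimizer of $H(r)+\frac\kappa2(r-u)^2$ on $[0,1]$, and put $\sigma(u)=u-t(u)$. The minimized function is increasing if $u\le0$ and decreasing if $u\ge2$, which gives the stated values of $t$. The optimality condition reads
$$G(u,r):=H(r)-H(t(u))-\kappa\sigma(u)(r-t(u))\ge0,\qquad r\in[0,1].\tag{3.2}$$
Applying it at $u$ and at $v$, we obtain
$$\kappa\sigma(v)(t(u)-t(v))\le H(t(u))-H(t(v))\le\kappa\sigma(u)(t(u)-t(v)).\tag{3.3}$$
Thus $t(u)-t(v)$ and $\sigma(u)-\sigma(v)$ have a nonnegative product, and their sum is $u-v$. So $t$ and $\sigma$ are nondecreasing and $1$-Lipschitz, and $G$ is continuous.

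(a) The function $\ell(r)=G(u,r)-H(r)$ is affine, and we need $x$ with $g(x)-r\tau(x)\le\ell(r)+\eta$ for all $r$. It suffices to have this for $r=0$ and $r=1$. Suppose that no such $x$ exists. Then the set
$$\{(g(x),g(x)-\tau(x)):x\in X\}+\mathbb R^2_+,$$
which is convex by Lemma 2.2(a), misses $(\ell(0)+\eta,\ell(1)+\eta)-\operatorname{int}\mathbb R^2_+$. Separation gives $r\in[0,1]$ with $g-r\tau\ge\ell(r)+\eta$ on $X$. This means $G(u,r)\le-\eta$, contrary to (3.2).

(b) By (3.3), $(H\circ t)'=\kappa\sigma t'$ almost everywhere. Hence the locally Lipschitz function $u\mapsto G(u,t(v))$ has derivative $\kappa\sigma'(u)(t(u)-t(v))$ almost everywhere. It vanishes at $u=v$, and (b) follows. □

The two square-root constants come from the following estimates. The first is of a type familiar from the approximation of convex functions [11, 13].

**Lemma 3.2.** *For all $u,v\in\mathbb R$ and $w>0$,*
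$$G(u,t(v))\le\frac{\kappa(u-v)^2}{4},\tag{3.4}$$
$$\frac1w\int_{v-w/2}^{v+w/2}G(u,t(v))\,du\le\frac{\kappa w^2}{54}.\tag{3.5}$$

*Proof.* Fix a sign and put $p(b)=|t(v\pm b)-t(v)|$ for $b\ge0$. Then $p(0)=0$ and $0\le p'\le1$ almost everywhere. By Lemma 3.1(b), for $c\ge0$,
$$G(v\pm c,t(v))=\kappa\int_0^cp(1-p')\,db\le\kappa\,p(c)(c-p(c))\le\frac{\kappa c^2}4.$$
This is (3.4). For (3.5), we claim that
$$\int_0^a(a-b)\,p(b)(1-p'(b))\,db\le\frac{2a^3}{27}\qquad(a>0).\tag{3.6}$$
By scaling, we may take $a=1$. Integration by parts turns the left side into
$$J(p)=\int_0^1\Big((1-b)p-\tfrac12p^2\Big)db.$$
For $p_*(b)=\min\{b,1/3\}$, we have $J(p_*)=2/27$. Since $J$ is concave,
$$J(p)-J(p_*)\le\int_0^{1/3}(1-2b)(p(b)-b)\,db+\int_{1/3}^1\big(\tfrac23-b\big)\big(p(b)-\tfrac13\big)\,db.$$
The first integral is nonpositive because $p(b)\le b$. In the second, the factor $\frac23-b$ has mean zero, so we may replace $p(b)-\frac13$ by $p(b)-p(\frac23)$. The integrand is then nonpositive because $p$ is nondecreasing. This proves (3.6).

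By Fubini's theorem, the left side of (3.6) equals $\kappa^{-1}\int_0^aG(v\pm c,t(v))\,dc$. Taking $a=w/2$ and adding the estimates for both signs gives (3.5). □

For $\varepsilon>0$, a *bridge from $\lambda_0$ to $\lambda_1$* is an arc in $\operatorname{Eff}(\varepsilon)$, possibly constant, which starts at a point with $\Delta_{\lambda_0}<\varepsilon$ and ends at a point with $\Delta_{\lambda_1}<\varepsilon$.

**Lemma 3.3.** *Let $\varepsilon>0$.*

(a) *Put $N=\lfloor\sqrt{\kappa/(4\varepsilon)}\rfloor+1$. There are $z_1,\dots,z_N\in X$ such that any choice of admissible arcs between consecutive points gives a bridge from $\lambda_0$ to $\lambda_1$.*

(b) *If $f$ is $C$-convex, $\operatorname{diam}X\le D$ and $0<w<\sqrt{54\varepsilon/\kappa}$, there is a bridge from $\lambda_0$ to $\lambda_1$ of length at most $2D/w$.*

*Proof.* (a) Choose $0<\eta<\varepsilon-\kappa/(4N^2)$, and take $z_j$ from Lemma 3.1(a) with $u=(2j-1)/N$. By (3.4), $\Delta_{\lambda_{t(v)}}(z_j)<\varepsilon$ for both $v=(2j-2)/N$ and $v=2j/N$. So consecutive points have gap less than $\varepsilon$ for a common element of $\mathscr B$, and Lemmas 2.1(b) and 2.2(c) apply. The end conditions hold because $t(0)=0$ and $t(2)=1$.

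(b) Choose $0<\eta<\varepsilon-\kappa w^2/54$ and put $I=[-w/2,2+w/2]$. Since $G$ is uniformly continuous on $I\times[0,1]$, Lemma 3.1(a) gives a step function $x:I\to X$ with $\Delta_{\lambda_r}(x(u))\le G(u,r)+\eta$ for all $u$ and $r$. Define
$$\gamma(v)=\frac1w\int_{v-w/2}^{v+w/2}x(u)\,du,\qquad v\in[0,2].$$
Each $\gamma(v)$ is a finite convex combination of points of $X$. Convexity of the gaps and (3.5) give
$$\Delta_{\lambda_{t(v)}}(\gamma(v))\le\kappa w^2/54+\eta<\varepsilon,$$
so $\gamma$ is a bridge. It is piecewise affine, with $\gamma'(v)=(x(v+w/2)-x(v-w/2))/w$. Hence its length is at most $2D/w$. □

## 4. Sharp Length Bounds for Approximate Efficient Sets

For $D>0$, we consider the following conditions.

**(H1)** The mapping $f$ is $C$-convex, and $\operatorname{diam}X\le D$.

**(H2)** Any two points of $X$ are joined by an admissible arc of length at most $D$.

**(H3)** For every $y\in\mathbb Y$, any two points of $\{x\in X:f(x)\le y\}$ are joined within this set by an arc of length at most $D$.

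Each condition implies the next. Condition (H2) is the convexity hypothesis of [8, Theorem 4.2] together with a bound on the arcs. It holds whenever $f$ is naturally $C$-quasiconvex and $\operatorname{diam}X\le D$. Put
$$c_1(\delta)=\sqrt{\frac4{27\delta}},\qquad c_2(\delta)=\sqrt{\frac1{2\delta}},\qquad c_3(\delta)=\frac1\delta.$$

**Theorem 4.1.** *Let $\varepsilon>0$ and $k\in\{1,2,3\}$. Assume (2.1), (2.2) and* (H$k$). *Then*
$$\operatorname{idiam}\operatorname{Sol}(\varepsilon)\le D\big(c_k(\varepsilon/M)+2\big).$$

*Proof.* Let $x_0,x_1\in\operatorname{Sol}(\varepsilon)$.

**Step 1.** *The cases $k=1,2$.* By Lemma 2.2(b), choose $\lambda_i\in\mathscr B$ with $\Delta_{\lambda_i}(x_i)\le\varepsilon$ for $i=0,1$. By Lemma 2.2(c), two admissible arcs, each of length at most $D$, extend any bridge from $\lambda_0$ to $\lambda_1$ to an arc in $\operatorname{Sol}(\varepsilon)$ from $x_0$ to $x_1$.

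Take $\kappa=2M$. For $k=2$, Lemma 3.3(a) gives a bridge of length at most $D\lfloor\sqrt{M/(2\varepsilon)}\rfloor$. For $k=1$, apply Lemma 3.3(b) and let $w\uparrow\sqrt{27\varepsilon/M}$.

**Step 2.** *The case $k=3$.* Put $a_r=(1-r)f(x_0)+rf(x_1)$ and $\psi_r=\varphi(\cdot-a_r)$. By (2.2), $|\psi_r-\psi_{r'}|\le M|r-r'|$, and hence $|\Delta_{\psi_r}-\Delta_{\psi_{r'}}|\le2M|r-r'|$.

Let $N=\lfloor M/\varepsilon\rfloor+1$. For $j=1,\dots,N$, choose $z_j$ whose gap for $\psi_{(2j-1)/(2N)}$ is less than $\varepsilon-M/N$. Then $\Delta_{\psi_r}(z_j)<\varepsilon$ for $r=(j-1)/N$ and for $r=j/N$.

For $1\le j<N$, take $r=j/N$ and $c=\max\{\psi_r(f(z_j)),\psi_r(f(z_{j+1}))\}$. The level set $\{f\le a_r+ce\}$ contains $z_j$ and $z_{j+1}$, and it lies in $\operatorname{Eff}(\varepsilon)$ by Lemma 2.1(b).

With $c=\max\{0,\psi_0(f(z_1))\}$, the level set $\{f\le f(x_0)+ce\}$ contains $x_0$ and $z_1$. It lies in $\operatorname{Sol}(\varepsilon)$, by Lemma 2.1(a) if $c=0$ and by Lemma 2.1(b) otherwise. The pair $z_N,x_1$ is treated in the same way. Now (H3) provides $N+1$ arcs of length at most $D$ which together join $x_0$ to $x_1$ in $\operatorname{Sol}(\varepsilon)$. □

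**Remark 4.1.** Without any length bound, Step 1 joins two points of $\operatorname{Sol}(\varepsilon)$ by $\lfloor\sqrt{M/(2\varepsilon)}\rfloor+2$ admissible arcs. Hence the hypotheses of [8, Theorem 4.2] give arcwise connectedness.

This also repairs the proof of that theorem. It relies on [8, Lemma 4.2], which asserts that $\{\Delta_\psi\le\varepsilon\}\subset\operatorname{cl}\{\Delta_\psi<\varepsilon\}$ for $\psi=\varphi(\cdot-f(a))$, $a\in X$. The assertion fails for $X=[0,2]$, $C=\mathbb R_+$, $f(x)=\min\{x,1\}$ and $e=\varepsilon=1$, where the two sides are $[0,2]$ and $[0,1]$.

We now construct the matching examples. In all three,
$$\mathbb Y=\mathbb R^2,\quad C=\mathbb R^2_+,\quad e=(1,1),\quad M=1,\quad\varepsilon=\delta\in(0,\tfrac12).$$
We bound from below the length of every arc in $\operatorname{WEff}(\delta)$ from a chosen minimizer of $f_1$ to a chosen minimizer of $f_2$. These points belong to $\operatorname{Eff}(\delta)$ by Lemma 2.1(b), so the bounds hold for both choices of $\operatorname{Sol}(\delta)$.

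**Example 4.1** (a linear program). Equip $\mathbb R^4$ with the maximum norm. Put $\nu=(3\delta)^{-1/2}$, and choose an integer $n\ge1$ with $|n-\nu|\le1/2$. Let $s_0,s_1,\dots$ run periodically through $(0,0),(1,0),(1,1),(0,1)$. Define
$$a_j=\Big(s_j,\frac jn,\frac{j^2}{n^2}\Big),\qquad X=\operatorname{conv}\{a_0,\dots,a_n\},\qquad f(x)=(x_4,\ x_4-2x_3).$$
Then (H1) holds with $D=1$, and (2.2) holds with $M=1$. The points $a_0$ and $a_n$ minimize $f_1$ and $f_2$, respectively.

Let $x=\sum_j\mu_ja_j$ be a convex combination with $x_3=i/n$. Then
$$f(x)=f(a_i)+\Big(\frac1{n^2}\sum_j\mu_j(j-i)^2\Big)e.$$
We have $\|s_j-s_i\|_1\le|j-i|\le(j-i)^2$. So, if $x\in\operatorname{WEff}(\delta)$, Lemma 2.1(c) gives
$$\|(x_1,x_2)-s_i\|_1\le n^2\delta.\tag{4.1}$$

Take an arc in $\operatorname{WEff}(\delta)$ from $P_0=a_0$ to $P_n=a_n$. For $0<i<n$, let $P_i$ be its first point with $x_3=i/n$. These points occur in increasing order of $i$.

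Estimate $\|P_i-P_{i-1}\|_\infty$ from below by the first coordinate when $i$ is odd, and by the second when $i$ is even. This is the coordinate in which $s_i$ and $s_{i-1}$ differ by $1$. Each of the first two coordinates of an intermediate point is used exactly once. By (4.1), the length is therefore at least
$$L=n-(n-1)n^2\delta.$$
Since $\delta=1/(3\nu^2)$,
$$3\nu^2\Big(L-\frac{2\nu}3\Big)=n^2-(n-\nu)^2(n+2\nu)\ge n^2-\frac{3n+1}4\ge0.$$
Hence $\operatorname{idiam}\operatorname{Sol}(\delta)\ge2\nu/3=c_1(\delta)$.

The shorter bridges for convex problems came from averaging. The next example uses a different projective coordinate system on each cell of a strip, so that averaging no longer helps.

**Example 4.2** (a naturally quasiconvex problem in the Euclidean plane). Put $n=\lceil c_2(\delta)\rceil-1\ge1$, so that $\zeta:=2n^2\delta<1$. Let $\rho\in(0,1)$.

**Step 1.** *Construction.* For $y\in[0,1]$ and $i=1,\dots,n$, set $d_i(y)=y$ if $i$ is odd and $d_i(y)=1-y$ if $i$ is even. Define the affine functions
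$$h_i=\rho(\rho+d_i),\qquad b_0=0,\qquad b_i=h_1+\dots+h_i.$$
The trapezoids
$$T_i=\{(x,y):0\le y\le1,\ b_{i-1}(y)\le x\le b_i(y)\}$$
tile a convex quadrilateral $X$ of diameter at most $1+2n\rho$. On $T_i$, put
$$\alpha=\frac{2x-b_{i-1}(y)-b_i(y)}{h_i(y)}\in[-1,1],\qquad\beta=\frac{\rho\,d_i(y)}{h_i(y)}=\frac{d_i(y)}{\rho+d_i(y)}\in[0,1),$$
$$\theta=\frac{2i-1+\alpha}{2n}.$$
The function $\theta:X\to[0,1]$ is continuous and equals $j/n$ on the edge $x=b_j(y)$. Each set $\{\theta=c\}$, $c\in[0,1]$, is the intersection of $X$ with a straight line.

For $j=0,\dots,n$, let $\ell_j(\theta)=\theta^2-(\theta-j/n)^2$, an affine function of $\theta$. Define
$$q=\frac{\ell_{i-1}(\theta)+\ell_i(\theta)}2+\frac{\max\{|\alpha|,\beta\}}{2n^2}\quad\text{on }T_i,\qquad f=(q,\ q+1-2\theta).\tag{4.2}$$
On $T_i$, we have $\ell_i(\theta)-\ell_{i-1}(\theta)=\alpha/n^2$. Near the edges $\alpha=\pm1$, we have $|\alpha|>\beta$. Consequently,
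$$q=\ell_j(\theta)\quad\text{in a neighborhood in }X\text{ of the edge }\theta=j/n.\tag{4.3}$$
In particular, $f$ is well defined and continuous.

**Step 2.** *Both objectives take values in $[0,1]$.* On $T_i$,
$$q\ge\max\{\ell_{i-1}(\theta),\ell_i(\theta)\}=\max_j\ell_j(\theta)\ge\max\{0,2\theta-1\}.$$
Replacing the maximum in (4.2) by $1$ bounds $q$ from above by the affine function of $\theta$ which agrees with $\theta^2$ at $(i-1)/n$ and $i/n$. Hence $q\le\theta$. It follows that $0\le f_1\le\theta$ and $0\le f_2\le1-\theta$.

**Step 3.** *The mapping $f$ is naturally $\mathbb R^2_+$-quasiconvex.* Consider a segment $[P,Q]\subset X$. If $\theta$ is constant on it, then it lies in one trapezoid, $\alpha$ is constant, and $\beta$ is monotone along it. So $q$ is largest at an endpoint, and the segment is admissible with $s=0$ or $s=1$.

Otherwise, the segment meets each line $\{\theta=c\}$ at most once, and it can be parametrized by $\theta$. On $T_i$, the functions $\alpha$ and $\beta$ are ratios of affine functions with the same positive denominator. Thus $(\alpha,\beta)$ maps segments to segments, and $\beta$ is an affine function of $\alpha$ on $[P,Q]\cap T_i$. By (4.2), $q$ is a convex function of $\theta$ on this part.

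By (4.3), $q$ is affine in $\theta$ near each passage between trapezoids. It is therefore convex in $\theta$ on the whole segment. If $R\in[P,Q]$ and $\theta(R)=(1-s)\theta(P)+s\theta(Q)$, we conclude that $f(R)\le(1-s)f(P)+sf(Q)$.

**Step 4.** *The length estimate.* Let $R\in T_i$ satisfy $\alpha=0$, and let $R_0\in T_i$ be the point with $\alpha=\beta=0$. Then
$$f(R)=f(R_0)+\frac{\beta(R)}{2n^2}\,e.$$
If $R\in\operatorname{WEff}(\delta)$, Lemma 2.1(c) gives $\beta(R)\le\zeta$. Equivalently, the second coordinate $y$ of $R$ satisfies
$$d_i(y)\le\rho':=\frac{\rho\zeta}{1-\zeta}.$$

By Step 2, the point with $\theta=0$ and $d_1=1$ minimizes $f_1$, and the point with $\theta=1$ and $d_n=1$ minimizes $f_2$. An arc in $\operatorname{WEff}(\delta)$ between them meets the lines $\theta=(2i-1)/(2n)$, $i=1,\dots,n$, for the first time in this order. At these $n$ moments and at the two ends, its coordinate $y$ is alternately within $\rho'$ of $1$ and within $\rho'$ of $0$. Its length is therefore at least $(n+1)(1-2\rho')$.

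Condition (H2) holds with $D=1+2n\rho$, and
$$\frac{\operatorname{idiam}\operatorname{Sol}(\delta)}D\ge\frac{(n+1)(1-2\rho')}{1+2n\rho}\longrightarrow\lceil c_2(\delta)\rceil\qquad(\rho\to0).$$

**Example 4.3** (a quasiconvex problem in the Euclidean plane). Put $n=\lceil1/\delta\rceil-1$, so that $1/n>\delta$, and let $\rho\in(0,1/2)$. Set $a_j=(j\rho,\ j\bmod2)$ for $j=0,\dots,n+1$, and let $X$ be the convex hull of these points. For $i=1,\dots,n$, put
$$A_i=\operatorname{conv}\{a_0,\dots,a_i\},\qquad B_i=\operatorname{conv}\{a_i,\dots,a_{n+1}\}.$$
Then $A_i\cap B_i=\{a_i\}$. By compactness, we can choose $K>0$ so that, for every $i$, the open $1/K$-neighborhoods $U_i$ of $A_i$ and $V_i$ of $B_i$ meet only within distance $\rho$ of $a_i$. Define
$$f_1(x)=\max_{1\le i\le n}\min\Big\{\frac in,\ K\operatorname{dist}(x,A_i)\Big\},$$
$$f_2(x)=\max_{1\le i\le n}\min\Big\{\frac{n+1-i}n,\ K\operatorname{dist}(x,B_i)\Big\}.$$
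These functions are continuous and quasiconvex, with values in $[0,1]$, and $f_1(a_0)=f_2(a_{n+1})=0$. So (H3) holds with $D=1+(n+1)\rho$.

For $1\le i\le n$, we have $f(a_i)\le\big(\frac{i-1}n,\frac{n-i}n\big)$. Hence every $x\in X\setminus(U_i\cup V_i)$ satisfies $f(a_i)+e/n\le f(x)$. By Lemma 2.1(c), $\operatorname{WEff}(\delta)\subset U_i\cup V_i$.

An arc in $\operatorname{WEff}(\delta)$ from $a_0$ to $a_{n+1}$ starts in $U_1$ and ends in $V_1$, so it meets $U_1\cap V_1$. Its remaining part starts in $U_1\subset U_2$ and ends in $V_2$, so it meets $U_2\cap V_2$. Continuing, the arc passes within $\rho$ of $a_1,\dots,a_n$ in this order. Thus
$$\frac{\operatorname{idiam}\operatorname{Sol}(\delta)}D\ge\frac{(n+1)(1-2\rho)}{1+(n+1)\rho}\longrightarrow\lceil c_3(\delta)\rceil\qquad(\rho\to0).$$

Theorem 4.1 and Examples 4.1–4.3 together prove the main result.

**Theorem 4.2.** *For $k\in\{1,2,3\}$, let $\Lambda_k(\delta)$ be the supremum of $D^{-1}\operatorname{idiam}\operatorname{Sol}(\delta M)$ over all $D,M>0$ and all problems* (VOP) *in normed spaces which satisfy (2.1), (2.2) and* (H$k$). *Then*
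$$c_k(\delta)\le\Lambda_k(\delta)\le c_k(\delta)+2\qquad\text{for }0<\delta<\tfrac12.$$
*The lower bounds already hold for two continuous objectives on convex polytopes: linear objectives in $(\mathbb R^4,\|\cdot\|_\infty)$ for $k=1$, naturally quasiconvex mappings in the Euclidean plane for $k=2$, and quasiconvex objectives in the Euclidean plane for $k=3$.*

**Remark 4.2.** In the worst case, the nonconvex feasible sets allowed in [8] add at most $2D$ to what already occurs on convex quadrilaterals. The factor $\sqrt{27/8}$ between $c_2$ and $c_1$ is thus caused by the objective alone.

**Remark 4.3.** We do not determine the best constant under (H1) when only Euclidean norms are allowed. The estimate in Example 4.1 uses only the first two coordinates. Compressing the other two makes the Euclidean diameter at most $\sqrt2+o(1)$. So, for $0<\delta<1/2$, the Euclidean supremum lies between $c_1(\delta)/\sqrt2$ and $c_1(\delta)+2$.

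## 5. Length Bounds for a Fixed Problem

The examples of Section 4 depend on $\varepsilon$. For a fixed problem on a compact convex set, the rate $\varepsilon^{-1/2}$ can be improved, but by no prescribed amount.

**Theorem 5.1.** *Assume that*

(i) *$X$ is compact and convex;*

(ii) *$f$ is naturally $C$-quasiconvex and $C$-continuous on $X$.*

*Then $\sqrt\varepsilon\,\operatorname{idiam}\operatorname{Sol}(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*Proof.* Let $D=\operatorname{diam}X$, and fix $M$ as in (2.2).

**Step 1.** *For fixed $\lambda_0,\lambda_1\in\mathscr B$, there are bridges of length $o(\varepsilon^{-1/2})$.* Take $\kappa=2M$ in Lemma 3.1. By compactness and (2.1), the set-valued mapping
$$u\mapsto\{x\in X:\Delta_{\lambda_r}(x)\le G(u,r)\text{ for all }r\in[0,1]\}$$
has nonempty values and a closed graph. Such a mapping into a compact metric space has a Borel selection $x(\cdot)$, by the Kuratowski–Ryll-Nardzewski theorem [18]. This selection is a uniform limit of finitely valued Borel mappings. Continuity of translations in $L^1$ therefore gives
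$$\Omega(w):=\int_{-1}^3\|x(u+w)-x(u)\|\,du\to0\qquad(w\downarrow0).$$

Let $w=\sqrt{\varepsilon/M}\le1$. For $b\in[0,w)$, put $u_j=b+(j-1)w$ for $j=0,\dots,\lceil2/w\rceil+1$. The first of these numbers is negative, and the last is at least $2$. By (3.4), both $x(u_j)$ and $x(u_{j+1})$ have gap at most $\varepsilon/2$ for $\lambda_{t(u_j)}$ and for $\lambda_{t(u_{j+1})}$. So the polygonal arc through the points $x(u_j)$ is a bridge. Its mean length over $b$ is at most $\Omega(w)/w=o(\varepsilon^{-1/2})$, and some $b$ attains this bound.

**Step 2.** *The estimate is uniform in the endpoints.* Fix $\eta>0$. By (2.1), the family $\{\lambda\circ f:\lambda\in\mathscr B\}$ is equicontinuous and uniformly bounded on $X$. By the Arzelà–Ascoli theorem, there is a finite set $\mathscr F\subset\mathscr B$ such that every $\lambda\in\mathscr B$ has some $\lambda'\in\mathscr F$ with $|(\lambda-\lambda')\circ f|\le\eta$ on $X$. For such a pair, (3.1) holds with $\kappa=2\eta$.

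Given $x_0,x_1\in\operatorname{Sol}(\varepsilon)$, choose $\lambda_0,\lambda_1$ by Lemma 2.2(b). Use Lemma 3.3(a) for bridges from $\lambda_0$ to $\lambda_0'$ and from $\lambda_1'$ to $\lambda_1$, and Step 1 for a bridge from $\lambda_0'$ to $\lambda_1'$. By Lemma 2.2(c), four further segments complete an arc in $\operatorname{Sol}(\varepsilon)$ from $x_0$ to $x_1$. Since $\mathscr F$ is finite,
$$\operatorname{idiam}\operatorname{Sol}(\varepsilon)\le4D+2D\sqrt{\frac\eta{2\varepsilon}}+o(\varepsilon^{-1/2}).$$
Multiply by $\sqrt\varepsilon$, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. □

**Theorem 5.2.** *Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Take $C=\mathbb R^2_+$, $e=(1,1)$ and $f(x)=(x_3,\ x_3-2x_2)$. There is a compact convex set $X$ in Euclidean $\mathbb R^3$ such that*

(a) *$\operatorname{idiam}\operatorname{Sol}(\varepsilon_k)\ge\omega(\varepsilon_k)\,\varepsilon_k^{-1/2}$ along a sequence $\varepsilon_k\downarrow0$;*

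(b) *$\operatorname{idiam}\operatorname{Sol}(\varepsilon)\ge c\,\varepsilon^{-1/2}/\log^2(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon>0$;*

(c) *some two points of $\operatorname{Eff}(0)$ are joined by no arc in $\operatorname{WEff}(0)$.*

*Proof.* Let $g_1\ge g_2\ge\dots>0$ have sum $\theta_\infty\le1$. The sequence will be chosen below. Put $\theta_0=0$, $\theta_j=g_1+\dots+g_j$ and
$$a_j=(j\bmod2,\ \theta_j,\ \theta_j^2),\qquad a_\infty=(0,\theta_\infty,\theta_\infty^2),\qquad a_\infty'=(1,\theta_\infty,\theta_\infty^2).$$
These points form a compact set. Let $X$ be its convex hull.

On $X$, we have $0\le x_2\le1$ and $x_3\ge x_2^2$. Suppose that $x\in X$ satisfies $f(x)\le(\theta^2,\theta^2-2\theta)$ for some $\theta\in[0,1]$. Then $x_2^2\le\theta^2$ and $(1-x_2)^2\le(1-\theta)^2$, so $x_2=\theta$ and $x_3=\theta^2$. Hence $a_0,a_\infty\in\operatorname{Eff}(0)$.

Let $\varepsilon\ge0$, and let $x\in\operatorname{WEff}(\varepsilon)$ satisfy $x_2=\theta_j$. Write $x$ as a convex combination of the generating points, with weight $\mu$ on $a_j$. Under these weights, the second coordinate has mean $\theta_j$ and variance $x_3-\theta_j^2$. Every other generating point has second coordinate at distance at least $g_{j+1}$ from $\theta_j$. Since $f(x)=f(a_j)+(x_3-\theta_j^2)e$, Lemma 2.1(c) gives $(1-\mu)g_{j+1}^2\le\varepsilon$. Therefore
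$$|x_1-(j\bmod2)|\le\varepsilon/g_{j+1}^2.\tag{5.1}$$

An arc in $\operatorname{WEff}(\varepsilon)$ from $a_0$ to $a_\infty$ first meets the planes $x_2=\theta_j$ at an increasing sequence of times. If $\varepsilon=0$, its first coordinate alternates between $0$ and $1$ at these times. This contradicts continuity at their limit and proves (c).

If $\varepsilon>0$, let $m(\varepsilon)$ be the number of indices $j$ with $g_j\ge2\sqrt\varepsilon$. The right side of (5.1) is at most $1/4$ for $0\le j<m(\varepsilon)$, so
$$\operatorname{idiam}\operatorname{Sol}(\varepsilon)\ge\frac{m(\varepsilon)-1}2.\tag{5.2}$$

Choose $\varepsilon_k\downarrow0$ with $\sum_k(\omega(\varepsilon_k)+\sqrt{\varepsilon_k})\le1/8$. Form one list by taking $\lceil2\omega(\varepsilon_k)/\sqrt{\varepsilon_k}\rceil+1$ copies of $2\sqrt{\varepsilon_k}$ for each $k$. Its sum is at most $1/2$. Form a second list from the numbers $c_0/(j\log^2(j+1))$, $j\ge1$, with $c_0>0$ so small that their sum is at most $1/2$.

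Let $(g_j)$ be the two lists merged in nonincreasing order. The first list and (5.2) give (a). For small $\varepsilon$, the second list has at least $\lfloor c_0/(2\sqrt\varepsilon\log^2(1/\varepsilon))\rfloor$ terms not less than $2\sqrt\varepsilon$, which gives (b). □

**Remark 5.1.** Compactness is not needed in Theorem 4.1, but it cannot be replaced by boundedness in Theorem 5.1. Let $X$ consist of the finitely supported probability vectors $\mu\in\ell^1([0,1])$, and put
$$f(\mu)=\sum_\theta\mu(\theta)\,(\theta^2,\ \theta^2-2\theta),$$
with $C$ and $e$ as in Theorem 5.2. By Lemma 2.1(c), every $\mu\in\operatorname{WEff}(\varepsilon)$ has variance at most $\varepsilon$.

Let $n=\lfloor1/(4\sqrt\varepsilon)\rfloor\ge1$. By Chebyshev's inequality, such a vector has mass at least $3/4$ at distance less than $1/(2n)$ from its mean. Two such vectors with means $i/n$ and $(i+1)/n$ are therefore at distance at least $1$. An arc from the unit mass at $0$ to the unit mass at $1$ passes through all these means. Hence $\operatorname{idiam}\operatorname{Sol}(\varepsilon)\ge\lfloor1/(4\sqrt\varepsilon)\rfloor$ for all $\varepsilon>0$.
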